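# A SHORT PROOF OF THE FUNCTIONAL LIMIT THEOREM FOR KERNEL PEAK ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Müller (1989) showed that kernel estimators of the location and size of a regression peak, viewed as processes in their bandwidths, have a joint Gaussian limit. A short proof is given for his equidistant design model, with a smooth regression function, a nondegenerate interior peak and a smooth kernel of order $k\ge2$. All uniform estimates come from one integration by parts against the partial sums of the errors. For identically distributed errors a finite variance suffices, and the kernel need not be symmetric. The original statement also admits $k=1$; the same method shows that it is false in that case.

*AMS subject classifications.* 62G05, 62G20, 60F17.

*Key words and phrases.* Kernel estimator, location and size of peaks, bandwidth process, partial sums, weak convergence.

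**1. Introduction.** The location and size of a peak are easily read off a kernel estimate of a regression curve, but both depend on the bandwidth, which in practice is computed from the data. To justify such a choice one needs a limit theorem that holds uniformly over a range of bandwidths.

We work in the fixed design model

$$y_i=g(x_i)+\varepsilon_i,\qquad x_i\in[d_{i-1},d_i],\quad d_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$

suppressing the dependence on $n$. The estimator with kernel $K$ and bandwidth $b$ is

$$\hat g(x,b)=\frac1b\sum_{i=1}^n y_i\int_{d_{i-1}}^{d_i}K\Big(\frac{x-u}{b}\Big)\,du.\tag{1.2}$$

Processes indexed by the bandwidth go back to Krieger and Pickands (1981) and Abramson (1982). Müller (1989) used them for peaks in model (1.1) and obtained the theorem considered here. Related functional limit theorems are due to Müller and Prewitt (1992) for spectral densities and to Ziegler (2004) for random designs. Mokkadem, Pelletier and Thiam (2011) treat the location and size of a density mode with two deterministic bandwidths.

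The only earlier proof of Müller's theorem known to us is the original one. It passes through nine lemmas. It uses a uniform convergence result of Müller and Stadtmüller (1987) that requires more than two moments, a moment criterion for tightness, and the multiparameter theory of Bickel and Wichura (1971).

We replace these tools by one inequality: the error in (1.2) and in its derivatives is bounded by the largest partial sum of the errors between the peak and the smoothing window. On the whole interval this gives consistency. On windows shrinking to the peak it gives tightness, and it shows that estimating the location does not affect the limit for the size. What remains is Lindeberg's theorem.

The ingredients are classical. Integration by parts was used for uniform consistency of density estimates by Nadaraya (1965) and Schuster (1969), and in regression by Mack and Silverman (1982). The linearization of the location is that of Parzen (1962), which Müller also uses. Our contribution is to observe that the first device, applied both globally and locally, supplies every uniform estimate the theorem needs.

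Section 2 defines the processes. Section 3 states the theorem for kernel orders $k\ge2$ and the counterexample for $k=1$. The proofs are in Section 4.

**2. Location and size as processes in the bandwidths.** Let $\mathscr M_k$ be the class of continuous kernels that vanish outside $[-1,1]$ and satisfy $\int K=1$ and $\int v^jK(v)\,dv=0$ for $0<j<k$. Put

$$B_k=\frac{(-1)^k}{k!}\int v^kK(v)\,dv,\qquad h_1=n^{-1/(2k+3)},\qquad h_0=n^{-1/(2k+1)}.$$

Fix compact intervals $I\subset(0,1)$, $\mathcal S=[s_a,s_b]\subset(0,\infty)$ and $\mathcal T=[t_a,t_b]\subset(0,\infty)$. Suppose that $g$ attains its maximum over $[0,1]$ only at $\theta$, an interior point of $I$. Let $\hat\theta(s)$ be the smallest maximizer of $\hat g(\cdot,sh_1)$ over $I$. For $s\in\mathcal S$ and $t\in\mathcal T$ define

$$X_n(s)=h_1^{-k}\big(\hat\theta(s)-\theta\big),\qquad Y_n(s,t)=h_0^{-k}\big(\hat g(\hat\theta(s),th_0)-g(\theta)\big).\tag{2.1}$$

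These are Müller's processes, with two necessary conventions made explicit.

First, $\theta$ is interior to $I$. Otherwise $X_n$ has constant sign and cannot have a nondegenerate normal limit.

Second, the maximum is taken over $I$. Müller's formula (2.4) asks for the smallest point of $I$ at which the maximum over $[0,1]$ is attained. Whenever such a point exists, it equals our $\hat\theta(s)$. Boundary bias can prevent its existence: if $g(x)=-1-(x-\frac12)^2$ and $K$ is symmetric, then $\hat g(0,sh_1)\to_p-\frac58>g(\theta)$.

Primes and superscripts $(j)$ on functions of $(x,b)$ denote derivatives in $x$. The symbol $\Rightarrow$ denotes weak convergence, and $\mathscr C(\cdot)$ carries the supremum norm.

**3. The limit theorem and its range of validity.** We use the following conditions.

ASSUMPTION A.

(i) $g\in\mathscr C^{k+1}([0,1])$ and $g''(\theta)<0$.

(ii) $K\in\mathscr M_k\cap\mathscr C^2(\mathbb R)$ and $K''$ is Lipschitz continuous.

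(iii) For each $n$ the errors are independent with mean $0$ and variance $\sigma^2<\infty$. Their squares, over all $i$ and $n$, are uniformly integrable.

Uniform integrability is automatic if the errors have one common law. Müller assumes in addition that $K$ is symmetric and that the errors are identically distributed with a finite moment of order greater than $2+2/k$.

THEOREM. *Let $k\ge2$ and let Assumption A hold. Then $X_n$ and $Y_n$ have continuous paths on events whose probabilities tend to one, and*

$$(X_n,Y_n)\Rightarrow(X,Y)\quad\text{in }\mathscr C(\mathcal S)\times\mathscr C(\mathcal S\times\mathcal T).$$

*Here $X=X(s)$ and $Y=Y(t)$ are independent continuous Gaussian processes with*

$$EX(s)=-\frac{s^kg^{(k+1)}(\theta)B_k}{g''(\theta)},\qquad EY(t)=t^kg^{(k)}(\theta)B_k,$$

$$\operatorname{cov}(X(s_1),X(s_2))=\frac{\sigma^2}{s_1^2s_2^2\,g''(\theta)^2}\int K'\Big(\frac v{s_1}\Big)K'\Big(\frac v{s_2}\Big)dv,$$

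$$\operatorname{cov}(Y(t_1),Y(t_2))=\frac{\sigma^2}{t_1t_2}\int K\Big(\frac v{t_1}\Big)K\Big(\frac v{t_2}\Big)dv.$$

*Moreover, for all $\alpha,\eta>0$ there is a $\delta>0$ such that, for all large $n$,*

$$P\Big(\sup_{|s_1-s_2|<\delta,\ |t_1-t_2|<\delta}|Y_n(s_1,t_1)-Y_n(s_2,t_2)|>\alpha\Big)<\eta,\tag{3.1}$$

$$P\Big(\sup_{|s_1-s_2|<\delta}|X_n(s_1)-X_n(s_2)|>\alpha\Big)<\eta.\tag{3.2}$$

Off the events in the theorem, the paths may be set to zero or normalized in any other measurable way without affecting the conclusions. Uniform convergence implies Skorokhod convergence, so the theorem contains Müller's formulation in $D(\mathcal S)\times D_2(\mathcal S\times\mathcal T)$. His application to data-driven bandwidths follows at once from (3.1) and (3.2).

COROLLARY. *Under the conditions of the theorem, let $(\hat s,\hat t)$ take values in $\mathcal S\times\mathcal T$ and converge in probability to a constant $(s^*,t^*)$. Then $(X_n(\hat s),Y_n(\hat s,\hat t))\Rightarrow(X(s^*),Y(t^*))$.*

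Müller's hypotheses formally allow $k=1$, although a symmetric kernel then has $B_1=0$. This case has to be excluded.

PROPOSITION. *Let $k=1$, let $K$ be symmetric and satisfy* A(ii), *and let the errors be standard normal. Take $I=[\frac14,\frac34]$ and $g(x)=1-\frac c2(x-\frac12)^2$. For every sufficiently small $c>0$, $X_n(1)$ does not converge to the normal law that the theorem specifies for $X(1)$.*

For $k=1$ we have $h_1=n^{-1/5}$. This order of bandwidth is known to be critical for spurious modes in density estimation; see Mammen, Marron and Fisher (1992).

**4. Two lemmas and the proofs.** Besides Lindeberg's theorem and the Cramér–Wold device, we use two textbook facts.

- *Doob's inequality.* Partial sums $T_j$ of independent centered variables satisfy $E\max_{j\le N}T_j^2\le4ET_N^2$.
- *Convergence in $\mathscr C$.* Continuous processes on a compact interval converge weakly if and only if their finite-dimensional distributions converge and their moduli of continuity satisfy the condition in (3.2) [Billingsley (1968), Theorems 8.1 and 8.2]. For a pair of processes, one requires joint finite-dimensional convergence and the modulus condition for each coordinate.

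Put $r(u)=y_i-g(u)$ for $d_{i-1}<u\le d_i$. For $\rho>0$ let $J_\rho=[0,1]\cap[\theta-\rho,\theta+\rho]$, and define

$$S(u)=\int_\theta^u r(v)\,dv,\qquad M(\rho)=\max_{u\in J_\rho}|S(u)|.$$

LEMMA 1. *If $f$ is Lipschitz continuous on $\mathbb R$ and vanishes outside $J_\rho$, then*

$$\Big|\int fr\Big|\le M(\rho)\int|f'|.\tag{4.1}$$

*If $\rho\ge1/n$, then*

$$EM(\rho)\le\big(8\sigma+\|g'\|_\infty\big)(\rho/n)^{1/2}.\tag{4.2}$$

PROOF. Integration by parts gives $\int fr=-\int f'S$, and hence (4.1).

On the $i$th cell, $r(u)=\varepsilon_i+(g(x_i)-g(u))$. The second term is at most $\|g'\|_\infty/n$ in absolute value. It therefore contributes at most $\|g'\|_\infty\min(\rho,1)/n\le\|g'\|_\infty(\rho/n)^{1/2}$ to $M(\rho)$.

The interval $J_\rho$ is covered by $N\le2n\rho+2\le4n\rho$ consecutive cells. Let $T_0=0,T_1,\dots,T_N$ be the partial sums of their errors. The contribution of the errors to $S(u)$ is a difference of two values of the linear interpolant of $T_j/n$, so it is at most $2\max_j|T_j|/n$ in absolute value. By Doob's inequality this bound has expectation at most $4\sigma N^{1/2}/n\le8\sigma(\rho/n)^{1/2}$. □

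From now on $n$ is so large that all bandwidths are smaller than the distance from $I$ to $\{0,1\}$. For $x\in I$ we then have $\hat g=m+e$, where

$$m(x,b)=\int K(v)g(x-bv)\,dv,\qquad e(x,b)=\frac1b\int K\Big(\frac{x-u}b\Big)r(u)\,du.$$

Differentiating under the integral and applying (4.1) gives

$$|e^{(j)}(x,b)|\le C_K\,b^{-j-1}M(|x-\theta|+b),\qquad j=0,1,2,\tag{4.3}$$

with $C_K=\max_{0\le j\le2}\int|K^{(j+1)}|$. This inequality holds for all $x$ and $b$ simultaneously.

We next study the estimator at the true location $\theta$. Put

$$\xi_n(s)=h_1^{-k}\hat g'(\theta,sh_1),\qquad \zeta_n(t)=h_0^{-k}\big(\hat g(\theta,th_0)-g(\theta)\big).$$

LEMMA 2. *Under Assumption A, $(\xi_n,\zeta_n)\Rightarrow(-g''(\theta)X,\,Y)$ in $\mathscr C(\mathcal S)\times\mathscr C(\mathcal T)$.*

PROOF. By Taylor's formula, the moment conditions on $K$ and $g'(\theta)=0$, we have, uniformly in $s$ and $t$,

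$$h_1^{-k}m'(\theta,sh_1)\to s^kg^{(k+1)}(\theta)B_k,\qquad h_0^{-k}\big(m(\theta,th_0)-g(\theta)\big)\to t^kg^{(k)}(\theta)B_k.$$

These limits are the required means. Since $h_1^{-k}=(nh_1^3)^{1/2}$ and $h_0^{-k}=(nh_0)^{1/2}$, the contributions of $e$ to $\xi_n(s)$ and $\zeta_n(t)$ are $Z_{h_1}(\phi_s)$ and $Z_{h_0}(\psi_t)$, where

$$Z_b(\phi)=\Big(\frac nb\Big)^{1/2}\int\phi\Big(\frac{\theta-u}b\Big)r(u)\,du,\qquad \phi_s(v)=\frac{K'(v/s)}{s^2},\qquad \psi_t(v)=\frac{K(v/t)}t.$$

*Modulus of continuity.* The function $\phi_s'(v)=s^{-3}K''(v/s)$ vanishes for $|v|>s_b$ and is Lipschitz in $s\in\mathcal S$, uniformly in $v$. By (4.1), for some constant $C$ and all $s_1,s_2\in\mathcal S$,

$$|Z_{h_1}(\phi_{s_1})-Z_{h_1}(\phi_{s_2})|\le C|s_1-s_2|\,(n/h_1)^{1/2}M(s_bh_1).$$

By (4.2), $(n/h_1)^{1/2}M(s_bh_1)=O_p(1)$, so the modulus condition holds. The same argument applies to $Z_{h_0}(\psi_t)$.

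*Finite-dimensional distributions.* Let $\phi$ and $\psi$ be finite linear combinations of the $\phi_s$ and of the $\psi_t$, respectively. Then $Z_{h_1}(\phi)+Z_{h_0}(\psi)=n^{1/2}\int f_nr$, where

$$f_n(u)=h_1^{-1/2}\phi\Big(\frac{\theta-u}{h_1}\Big)+h_0^{-1/2}\psi\Big(\frac{\theta-u}{h_0}\Big).$$

Both $\|f_n\|_\infty$ and $\int|f_n'|$ are $O(h_0^{-1/2})$. Also

$$\int f_n^2\to\tau^2:=\int\phi^2+\int\psi^2,$$

because the cross term is at most $2(h_0/h_1)^{1/2}\|\phi\|_\infty\int|\psi|\to0$ in absolute value.

Split $r$ as in Lemma 1 and apply the mean value theorem on each cell. For some $u_i\in[d_{i-1},d_i]$,

$$n^{1/2}\int f_nr=\sum_{i=1}^n w_i\varepsilon_i+O\big((nh_0)^{-1/2}\big),\qquad w_i=n^{-1/2}f_n(u_i).$$

Here $\max_i|w_i|=O((nh_0)^{-1/2})\to0$. The sum $\sum w_i^2$ is a Riemann sum for $\int f_n^2$, with error at most $n^{-1}\int|(f_n^2)'|=O(1/(nh_0))$, so it tends to $\tau^2$. Uniform integrability now gives Lindeberg's condition, and the limit law is $\mathscr N(0,\sigma^2\tau^2)$.

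By the Cramér–Wold device, the two limits are independent centered Gaussian processes with covariances $\sigma^2\int\phi_{s_1}\phi_{s_2}$ and $\sigma^2\int\psi_{t_1}\psi_{t_2}$, as required. □

PROOF OF THE THEOREM. All orders below are uniform in $s\in\mathcal S$ and $t\in\mathcal T$.

*Location.* We have $m^{(j)}(x,sh_1)\to g^{(j)}(x)$ uniformly on $I$ for $j=0,2$. Since $M(\rho)\le M(1)=O_p(n^{-1/2})$ for every $\rho$, (4.3) gives

$$\sup_{x\in I}|\hat g^{(j)}(x,sh_1)-g^{(j)}(x)|=o(1)+O_p(h_1^{-3}n^{-1/2})=o_p(1),\qquad j=0,2.\tag{4.4}$$

The last step uses $h_1^{-3}n^{-1/2}=h_1^{k-3/2}$ and $k\ge2$.

By the case $j=0$ and the uniqueness of $\theta$, all maximizers of $\hat g(\cdot,sh_1)$ over $I$ tend to $\theta$ in probability, uniformly in $s$. By the case $j=2$, with probability tending to one all these curves are strictly concave on a fixed interval around $\theta$. Hence, on events whose probabilities tend to one, each curve has a unique maximizer $\hat\theta(s)$, and it is interior to $I$. A unique maximizer of a jointly continuous function over a compact set is continuous in the parameter. Thus $X_n$ and $Y_n$ are continuous on these events.

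On the same events, for some $\theta^*$ between $\theta$ and $\hat\theta(s)$,

$$0=\hat g'(\hat\theta(s),sh_1)=\hat g'(\theta,sh_1)+\hat g''(\theta^*,sh_1)\big(\hat\theta(s)-\theta\big).$$

Now $\hat g''(\theta^*,sh_1)=g''(\theta)+o_p(1)$ by (4.4), and $\sup_s|\xi_n(s)|=O_p(1)$ by Lemma 2. Therefore

$$X_n(s)=-\xi_n(s)/g''(\theta)+o_p(1),\qquad \hat\theta(s)-\theta=O_p(h_1^k).\tag{4.5}$$

*Size.* Since $k/(2k+3)>(k-1)/(2k+1)$, we have $h_1^k=o(h_0^{k-1})$. As $k\ge2$, it follows that $\sup_s|\hat\theta(s)-\theta|\le h_0$ with probability tending to one.

Uniformly in $|x-\theta|\le h_0$, we have $m'(x,th_0)=O(h_0)$ because $g'(\theta)=0$. By (4.3) and (4.2), on the same range,

$$|e'(x,th_0)|\le C_K(t_ah_0)^{-2}M\big((1+t_b)h_0\big)=O_p(h_0^{k-1})=O_p(h_0).$$

The mean value theorem now gives

$$|Y_n(s,t)-\zeta_n(t)|\le h_0^{-k}\,|\hat\theta(s)-\theta|\sup_{|x-\theta|\le h_0}|\hat g'(x,th_0)|=O_p\big(h_1^k/h_0^{k-1}\big)=o_p(1).\tag{4.6}$$

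By (4.5) and (4.6), $(X_n,Y_n)$ is within uniform distance $o_p(1)$ of $(-\xi_n/g''(\theta),\zeta_n)$. Lemma 2 yields the weak convergence, and the modulus conditions for $\zeta_n$ and $\xi_n$ yield (3.1) and (3.2). □

REMARK. Estimate (4.6) also repairs a step of the original proof. Müller's Lemma 9 expands the size estimate without a linear term, although $\hat\theta(s)$ is a critical point of the curve with bandwidth $sh_1$, not $th_0$. It also uses consistency of $\hat g''(\cdot,th_0)$, whose variance is of order $1/(nh_0^5)$ and does not tend to zero when $k=2$. The argument above needs only the first derivative at this bandwidth.

PROOF OF THE PROPOSITION. Let $0<c\le1$, $\theta=\frac12$, $h=h_1=n^{-1/5}$ and $\hat\theta=\hat\theta(1)$. By the symmetry of $K$,

$$m(\theta,h)-m(x,h)=\tfrac c2(x-\theta)^2.$$

On the event $A_n=\{1\le c|X_n(1)|\le2\}$ we have $h/c\le|\hat\theta-\theta|\le2h/c$. Since $\hat g(\hat\theta,h)\ge\hat g(\theta,h)$, (4.3) shows that on $A_n$

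$$\frac{h^2}{2c}\le e(\hat\theta,h)-e(\theta,h)\le2C_Kh^{-1}M(3h/c).$$

Apply Markov's inequality and (4.2), with $\sigma=1$, $\|g'\|_\infty\le1$ and $nh^5=1$. For large $n$,

$$P(A_n)\le4C_K\,c\,h^{-3}\cdot9\Big(\frac{3h}{cn}\Big)^{1/2}=36\sqrt3\,C_K\sqrt c.$$

The asserted limit of $cX_n(1)$ is $\mathscr N(0,\int K'^2)$. Under that limit, $P(A_n)$ would tend to a positive number that does not depend on $c$. This is impossible for small $c$. □
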